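# A short convergence proof for the stochastic cubic-regularized policy gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Zheng introduced SCR-PG, a policy gradient method that finds an approximate second-order stationary point from $\widetilde{\mathcal O}(\epsilon^{-3.5})$ trajectories. Their analysis relies on a convergence rate for gradient ascent to the global maximizer of a non-convex cubic model. We prove their theorem without that rate and without the maximizer. Expanding one square shows that the model value reached by the subsolver is at least $\rho/12$ times the cube of its largest iterate norm. This inequality justifies both outcomes of the stopping test, and one drift estimate then bounds the number of epochs. The only non-elementary result we quote is the matrix Bernstein inequality. We also show that the unspecified constant in the theorem must depend on the failure probability, and we obtain the optimal, logarithmic dependence.

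**Keywords:** Reinforcement learning; Policy gradient; Cubic regularization; Second-order stationary point

## 1. Introduction

Policy gradient methods such as REINFORCE [2] maximize a non-concave return, so a small gradient may only indicate a saddle point. A second-order stationary point (SOSP) also has no direction of large positive curvature. Yang et al. [3] reached such points with $\widetilde{\mathcal O}(\epsilon^{-4.5})$ samples. Wang, Wang and Zheng [1] lowered this to $\widetilde{\mathcal O}(\epsilon^{-3.5})$ with SCR-PG, which runs variance-reduced gradient ascent and takes a cubic-regularized Newton step [4] only when the estimated gradient is small.

Their proof has three layers. Carmon and Duchi [6] bound the rate at which gradient steps approach the global optimum of the cubic model. Tripuraneni et al. [5] turn this rate into a two-case condition comparing the computed and exact steps. Finally, [1] combines that condition with the optimality conditions of the exact step.

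Yet SCR-PG uses its subsolver only to decide between stopping and moving. Must the subsolver be shown to solve the subproblem at all? We show that it need not.

### 1.1. Main contributions

**One Inequality for the Subsolver.** If $r$ is the largest norm among the subsolver's iterates, then the final model value is at least $\rho r^3/12$ (Lemma 3). Positive curvature makes $r$ large, so the method does not stop at a saddle. The same cubic lower bound outweighs the sampling errors, so accepted steps increase the return. This replaces all three layers above.

**One Drift Estimate for the Epochs.** The argument in [1] bounds first-order gains in expectation and then counts epochs as if those gains were certain. We use a stopping time to cover both subroutines with one estimate (Lemma 5), which gives the high-probability statement with the parameter formulas of [1].

### 1.2. Related work

**Cubic-Regularized Policy Optimization.** The shortest comparable analysis we know is by Maniyar et al. [8], for methods that take a cubic step in every iteration. Their direct proof assumes exact subproblem solutions. Their Hessian-free result invokes the main theorem of [5], and hence [6]. Different algorithms attain $\widetilde{\mathcal O}(\epsilon^{-3})$, using either the subsolvers of [5], as in [9], or exact solutions, as in [10].

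**The Cubic Subproblem.** At the exact maximizer, the bound $\rho r^3/12$ is due to Nesterov and Polyak [4]. From Carmon and Duchi [6,7] we borrow the sign pattern of the iterates, their growth along the top eigenvector, and the role of the random perturbation. Our inequality can also be deduced from their norm-monotonicity and sign lemmas [7, Lemmas 3.1 and 3.2]. We add a direct proof that needs no monotonicity of norms, and the observation that the inequality makes their convergence rates unnecessary here.

**Variance Reduction and Stopping Times.** The error recursion we use is that of SARAH [11], brought to policy gradients in [13] and used in [1]. The bound on importance weights is from [12], and the smoothness constants are those of [1]; we reprove both. Splitting epochs by their fraction of large gradients follows [14,15]. Bounding an expected stopping time by a drift inequality is standard; see, e.g., [16].

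### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $I$ for the identity, and $\preceq$ for the semidefinite order. The symbol $\widetilde{\mathcal O}$ suppresses problem constants and powers of $\log(d/(\epsilon\delta))$.

## 2. Preliminaries

**Markov Decision Process.** Consider an MDP with horizon $H$, discount $\gamma\in(0,1)$ and rewards of absolute value at most $R$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a density $p(\tau|\theta)$ on trajectories $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. The discounted reward satisfies $|R(\tau)|\le\bar R:=R/(1-\gamma)$. The objective is $J(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}R(\tau)$, and $J^*=\sup J$.

**Estimators.** Let $\Phi=\sum_{j<H}\log\pi_\theta(a_j|s_j)$, so that $\nabla p=p\nabla\Phi$. Unbiased estimators of $\nabla J(\theta)$ and $\nabla^2J(\theta)$ are
$$g(\tau|\theta)=R(\tau)\nabla\Phi,\qquad Q(\tau|\theta)=R(\tau)\big(\nabla^2\Phi+\nabla\Phi\nabla\Phi^{\mathrm T}\big).$$
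With the importance weight $\omega(\tau|\theta',\theta)=p(\tau|\theta')/p(\tau|\theta)$, the vector
$$\xi(\tau|\theta',\theta)=g(\tau|\theta)-\omega(\tau|\theta',\theta)\,g(\tau|\theta')$$
has mean $\nabla J(\theta)-\nabla J(\theta')$ under $p(\cdot|\theta)$.

**Approximate SOSPs.** Let $\rho$ be the Lipschitz constant of $\nabla^2J$ given in Section 4. A point $\theta$ is an $(\epsilon,\sqrt{\rho\epsilon})$-approximate SOSP if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J(\theta))\le\sqrt{\rho\epsilon}$. We measure lengths in units of $\ell=\sqrt{\epsilon/\rho}$, so that
$$\sqrt{\rho\epsilon}=\rho\ell,\qquad \epsilon=\rho\ell^2,\qquad \sqrt{\epsilon^3/\rho}=\rho\ell^3.$$

**Cubic Model.** For a vector $b$ and a symmetric matrix $Q$, put
$$q_b(x)=b^{\mathrm T}x+\tfrac12x^{\mathrm T}Qx-\tfrac\rho6\|x\|^3.$$

## 3. Methodology

We restate the method of [1]. Every batch consists of fresh independent trajectories.

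**Algorithm 1 (SCR-PG).** Starting from $\theta^0$, run at most $S$ epochs. An epoch that starts at $\theta_0$ proceeds as follows.

1. Let $v_0$ be the average of $g(\tau|\theta_0)$ over $B_N$ trajectories from $p(\cdot|\theta_0)$. Set $\theta_1=\theta_0+\eta v_0$.
2. For $t=1,\dots,m-1$, let $v_t$ be $v_{t-1}$ plus the average of $\xi(\tau|\theta_{t-1},\theta_t)$ over $B_M$ trajectories from $p(\cdot|\theta_t)$. Set $\theta_{t+1}=\theta_t+\eta v_t$.
3. Draw $\iota$ uniformly from $\{0,\dots,m-1\}$ and set $\widehat\theta=\theta_\iota$. Let $g$ be the average of $g(\tau|\widehat\theta)$ over $B_N$ trajectories from $p(\cdot|\widehat\theta)$. If $\|g\|>\epsilon$, start the next epoch at $\theta_m$.
4. Otherwise, let $Q$ be the average of $Q(\tau|\widehat\theta)$ over $B_H$ such trajectories, and obtain $\Delta$ from Algorithm 2. If $q_g(\Delta)<\frac12\rho\ell^3$, **return** $\widehat\theta$. If not, start the next epoch at $\widehat\theta+\Delta$.

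If no epoch returns, output the point at which the next epoch would start.

**Algorithm 2 (Cubic-Subsolver).**

1. If $\|g\|\ge L^2/\rho$, output $\Delta=\big(\sqrt{\beta^2+2\|g\|/\rho}-\beta\big)g/\|g\|$, where $\beta=g^{\mathrm T}Qg/(\rho\|g\|^2)$.
2. Otherwise, draw $\zeta$ uniformly from the unit sphere and set $b=g+\sigma\zeta$. Output $\Delta=x_T$, where
$$x_0=0,\qquad x_{t+1}=x_t+h\nabla q_b(x_t),\qquad h=1/(20L).\tag{1}$$

**Remark 1.** In [1], $\sigma=c'\sqrt{\rho\epsilon}/L$ with $c'$ unspecified, and $T=\widetilde{\mathcal O}(L/\sqrt{\rho\epsilon})$. For failure probability $\delta$, we choose $c'$ so that $\sigma=\epsilon/100$, and take the least positive integer $T$ with
$$T\ge1+\frac{500L}{\sqrt{\rho\epsilon}}\log_2\frac{40L\ell}{w},\qquad w=\sigma\Big(\frac{\delta'}{2d}\Big)^2,\qquad\delta'=\frac\delta{6S}.\tag{2}$$
Theorem 1 holds for any smaller $\sigma>0$ as well. Example 2 shows that $c'$ has to shrink with $\epsilon$. We assume $d\ge2$. If $d=1$, then $\sigma\zeta=\pm\sigma$ can cancel $g$, so we append a coordinate that the policy ignores.

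## 4. Theoretical analysis

The assumptions are those of [1]. They are required for all $s,a,\theta,\theta'$, with positive constants $G,M,F,W$.

**Assumption 1.** $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M$.

**Assumption 2.** $\|\nabla^2\log\pi_\theta(a|s)-\nabla^2\log\pi_{\theta'}(a|s)\|\le F\|\theta-\theta'\|$.

**Assumption 3.** $\operatorname{Var}\omega(\tau|\theta',\theta)\le W$ for $\tau\sim p(\cdot|\theta)$.

We also keep the constants of [1]:
$$\kappa_f=\bar RHG,\qquad\kappa_g=\bar RHM,\qquad L=\bar R(HM+H^2G^2),$$
$$\rho=\bar R(3H^2GM+H^3G^3+HF),\qquad C_W=H(2HG^2+M)(W+1).$$
Put $K=\kappa_f^2C_W+\kappa_g^2$ and $\epsilon_0=\max\{\kappa_f,L^2/\rho\}$. For $\epsilon\ge\epsilon_0$, every point is an approximate SOSP by Lemma 1, so only $\epsilon\le\epsilon_0$ is of interest.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1–3 hold, and let $D=J^*-J(\theta^0)>0$, $\delta\in(0,1)$ and $0<\epsilon\le\epsilon_0$. There is a constant $c>0$, independent of $\epsilon$ and $d$, with the following property. Set*
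$$S_0=\frac{\sqrt\rho\,D}{c\,\epsilon^{3/2}},\qquad\Lambda=\log\frac{8dS_0}\delta,\qquad B_M=\frac K{\sqrt\epsilon},\qquad m=\frac{L^2}{\sqrt\epsilon},\qquad\eta=\frac1{2L},$$
$$B_N=\frac83\max\Big(\frac{2\kappa_f}{c\epsilon},\frac{\kappa_f^2}{c^2\epsilon^2}\Big)\Lambda,\qquad B_H=\frac83\max\Big(\frac{2\kappa_g}{c\sqrt{\rho\epsilon}},\frac{\kappa_g^2}{c^2\rho\epsilon}\Big)\Lambda,$$
*rounding $m$ and the batch sizes up. With probability at least $1-\delta$, SCR-PG returns within $S=\lceil S_0\rceil$ epochs a point $\widehat\theta$ such that*
$$\|\nabla J(\widehat\theta)\|\le1.01\epsilon,\qquad\lambda_{\max}(\nabla^2J(\widehat\theta))\le\sqrt{\rho\epsilon}.\tag{3}$$
*Run with $\epsilon/1.01$ in place of $\epsilon$, it therefore returns an $(\epsilon,\sqrt{\rho\epsilon})$-approximate SOSP.*

*One may take $c=c_0D/\log(2/\delta)$, where $c_0$ depends only on $G,M,F,H,\bar R$. If $\epsilon^3\le\rho D^2$, one may also take $c=c_0\delta$, which does not involve $\theta^0$.*

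**Corollary 1.** *With the first choice of $c$, SCR-PG uses $\widetilde{\mathcal O}(\epsilon^{-3.5})$ trajectories and $\widetilde{\mathcal O}(\epsilon^{-3})$ single-trajectory Hessian–vector products.*

**Remark 2.** The tolerance is rescaled in the same way in [1], after equation (E.6). The statement in [1] leaves open what $c$ may depend on. Example 1 shows that it is false with $c$ independent of $\delta$, and that the order $1/\log(1/\delta)$ is best possible.

## 5. Sketch of proofs

This section states five lemmas. The appendices prove each of them in full and then deduce Theorem 1. The first two are routine.

**Lemma 1.** *We have $\|g(\tau|\theta)\|\le\kappa_f$ and $\|Q(\tau|\theta)\|\le L$. The gradient of $J$ is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz. For $\tau\sim p(\cdot|\theta)$,*
$$\mathbb E\|\xi(\tau|\theta',\theta)\|^2\le2K\|\theta-\theta'\|^2.$$

From now on we use the parameters of Theorem 1 and assume
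$$S_0\ge1,\qquad c\le\frac{\kappa_g}{200L},\qquad c^2\le\frac1{4\eta m\sqrt{\rho\epsilon}}.\tag{4}$$
Appendix F checks these conditions. Note that $c\le1/200$, because $\kappa_g\le L$.

For the analysis, imagine that $Q$ and $\zeta$ are drawn in every epoch, even when unused. Let $u$ be a unit top eigenvector of $Q$. Call the epoch *accurate* if
$$\|g-\nabla J(\widehat\theta)\|\le\frac\epsilon{100},\qquad\|Q-\nabla^2J(\widehat\theta)\|\le\frac{\rho\ell}{100},\qquad|u^{\mathrm T}(g+\sigma\zeta)|\ge w.\tag{5}$$

**Lemma 2.** *From any starting point, an epoch is accurate with probability at least $1-3\delta'$.*

The next lemma is all that we need to know about the subsolver.

**Lemma 3.** *Let $\|Q\|\le L$ and $\|b\|\le4L^2/\rho$. For the iteration (1), put $r=\max_{t\le T}\|x_t\|$. Then*
$$q_b(x_T)\ge\frac\rho{12}r^3,\tag{6}$$
$$r\ge h\,|u^{\mathrm T}b|\,\Big(1+h\big(\lambda_{\max}(Q)-\tfrac\rho2r\big)\Big)^{T-1}.\tag{7}$$

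It settles both outcomes of the stopping test.

**Lemma 4.** *Consider an accurate epoch with $\|g\|\le\epsilon$. If it returns, then $\widehat\theta$ satisfies (3). Otherwise, $J(\widehat\theta+\Delta)\ge J(\widehat\theta)+\rho\ell^3/4$.*

Call an epoch *final* if it returns or is inaccurate. Let $\theta^+$ be $\widehat\theta$ for a final epoch, and the next starting point for any other epoch.

**Lemma 5.** *Let $\mu=\min\{\eta m\epsilon^2/16,\ \rho\ell^3/4\}$. From any starting point $\theta_0$,*
$$\mathbb EJ(\theta^+)-J(\theta_0)\ge\mu\Big(\frac12-\mathbb P(\text{the epoch is final})\Big).$$

Since $\mu$ has order $\epsilon^{3/2}$ and $J$ is bounded, a final epoch must come soon. With high probability it is accurate, and then it returns a point satisfying (3).

## 6. Examples

Two examples explain our choices of $c$ and $\sigma$. The proof of Theorem 1 does not use them.

Both have one state, actions $\{0,1\}$, $H=R=1$, $\gamma=\frac12$ and $\pi_\theta(1)=\frac12+\frac14\cos\theta$. Assumptions 1–3 hold with $G=M=1$ and finite $F,W$, so $L=4$. We run the method with $d=1$, as printed in [1].

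**Example 1 ($c$ must depend on $\delta$).** Give action 1 reward 1 and action 0 reward 0, so $J'(\theta)=-\frac14\sin\theta$. Take $\theta^0=1$ and $\epsilon=1/25$, so $m=80$ and $m\eta=10$. On $U=\{1\le|\theta|\le1.3\}$ we have $|J'|>0.21$.

For an epoch starting in $U$, consider the event that $\iota=0$, that $v_0$ and $g$ are within $0.01$ of $J'(\theta_0)$, and that every trajectory in step 2 takes action 0. If $B_N\ge2\cdot10^4$, Chebyshev's inequality shows that this event has probability at least $\alpha=4^{-79B_M}/320$.

On this event $|g|>\epsilon$ and every $\xi$ vanishes, so the next epoch starts at $\theta_0+10v_0$. That point lies in $U$, because $2.5\sin\theta-\theta\in[1.1,1.2]$ for $\theta\in[1,1.3]$. Hence the output lies in $U$ with probability at least $\alpha^S$, where $\alpha$ does not depend on $\delta$.

For bounded $c$, we have $B_N\to\infty$ as $\delta\to0$. Success probability $1-\delta$ therefore requires $S\ge\log(1/\delta)/\log(1/\alpha)$, that is, $c=\mathcal O(1/\log(1/\delta))$. An idle coordinate changes nothing here.

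**Example 2 ($c'$ must depend on $\epsilon$).** Fix $c'>0$, let $\sigma=c'\sqrt{\rho\epsilon}/L$, and let $\epsilon$ be small. Give action 0 reward $8\rho\ell$ and action 1 reward 0. Start at $\theta^0=0$, where $J''=2\sqrt{\rho\epsilon}$. All gradient estimates vanish there, so $\widehat\theta=0$ and $g=0$, while $0\le Q\le8\rho\ell$.

The sequence $|x_t|$ iterates the map $x\mapsto x+h(\sigma+Qx-\rho x^2/2)$, which is increasing on the invariant interval $[0,4L/\rho]$. Thus $|x_t|$ is nondecreasing. While $|x_t|\le24\ell$, each step adds at least $h(\sigma-288\epsilon)\ge h\sigma/2$, a fixed multiple of $\ell$. So $|x_T|>24\ell$ once $T$ exceeds a constant independent of $\epsilon$. Then $q_g(x_T)<0$, and the method returns $0$, which is not an approximate SOSP.

## 7. Conclusion

The guarantee for SCR-PG does not depend on how well the cubic subproblem is solved. It suffices that the model value dominates the cube of the step length and that positive curvature forces a long step. Lemma 3 proves both facts for any bounded symmetric matrix, so it is available for other methods that use this subsolver.

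## Appendix A. Proof of Lemma 1

We have $\|\nabla\Phi\|\le HG$ and $\|\nabla^2\Phi\|\le HM$, and $\nabla^2\Phi$ is $HF$-Lipschitz. In particular $\omega(\tau|\theta',\theta)\le e^{HG\|\theta'-\theta\|}$, which justifies all differentiation under expectations. The bounds on $g$ and $Q$ follow, and they give $\|\nabla J\|\le\kappa_f$ and $\|\nabla^2J\|\le L$. Moreover, $g(\tau|\cdot)$ is $\kappa_g$-Lipschitz and $Q(\tau|\cdot)$ is $\bar R(HF+2H^2GM)$-Lipschitz.

Along a unit-speed segment, the derivative of $p(\tau|\theta)Q(\tau|\theta)$ therefore has norm at most
$$p\cdot\big(HGL+\bar R(HF+2H^2GM)\big)=\rho\,p$$
almost everywhere. Integrating over the segment and over $\tau$ shows that $\nabla^2J$ is $\rho$-Lipschitz.

Fix $\theta$. The function $\psi(z)=\mathbb E\,\omega(\tau|z,\theta)^2=1+\operatorname{Var}\omega(\tau|z,\theta)$ attains its minimum $1$ at $z=\theta$. Its Hessian $\mathbb E[\omega^2(4\nabla\Phi\nabla\Phi^{\mathrm T}+2\nabla^2\Phi)]$ has norm at most $2C_W$. By Taylor's theorem, $\operatorname{Var}\omega(\tau|\theta',\theta)\le C_W\|\theta-\theta'\|^2$. Now apply $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ to
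$$\xi=\big(g(\tau|\theta)-g(\tau|\theta')\big)+(1-\omega)\,g(\tau|\theta').\qquad\square$$

## Appendix B. Proof of Lemma 2

The matrix Bernstein inequality [17, Theorem 6.1.1] concerns independent centered $d_1\times d_2$ matrices $Y_i$ with $\|Y_i\|\le\beta$. If $\sum\mathbb EY_iY_i^{\mathrm T}$ and $\sum\mathbb EY_i^{\mathrm T}Y_i$ have norm at most $v$, it states that
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+\beta t/3}\Big).$$
Consequently, an average of $B$ i.i.d. $d$-vectors or $d\times d$ matrices of norm at most $\kappa$ deviates from its mean by more than $t$ with probability at most $2d\exp(-Bt^2/(5\kappa^2))$. To see this, take $\beta=2\kappa$ and $v=B\kappa^2$, and note that only $t\le2\kappa$ matters.

Given $\widehat\theta$, apply this with $(B,\kappa,t)=(B_N,\kappa_f,\epsilon/100)$ and $(B_H,L,\rho\ell/100)$. By (4), $Bt^2/(5\kappa^2)\ge2\Lambda$ in both cases. So each of the first two conditions in (5) fails with probability at most $2de^{-2\Lambda}\le\delta'$.

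Given $g$ and $Q$, write $u^{\mathrm T}\zeta=\cos\phi$. The angle $\phi\in[0,\pi]$ has density proportional to $\sin^{d-2}\phi$. This density is at most $d/2$, since $\int_0^\pi\sin^{d-2}\phi\,|\cos\phi|\,d\phi=2/(d-1)$. If the third condition fails, then $\cos\phi$ lies in a fixed interval of length $2(\delta'/2d)^2$. Since $|\cos\phi-\cos\phi'|\ge2(\phi-\phi')^2/\pi^2$ on $[0,\pi]$, this confines $\phi$ to an interval of length $\pi\delta'/(2d)$. That event has probability less than $\delta'$. $\square$

## Appendix C. Proof of Lemma 3

Put $r_t=\|x_t\|$ and write (1) as
$$x_{t+1}=A_tx_t+hb,\qquad A_t=I+h\big(Q-\tfrac\rho2r_tI\big).$$
If $r_t\le4L/\rho$, then $0\preceq A_t\preceq(1+hL-h\rho r_t/2)I$, so
$$r_{t+1}\le r_t+h\big(Lr_t-\tfrac\rho2r_t^2+4L^2/\rho\big).$$
The right side increases with $r_t$ on $[0,4L/\rho]$ and equals $4L/\rho$ at the right endpoint. By induction, $r_t\le4L/\rho$ and $A_t\succeq0$ for all $t$. On this ball $\|\nabla^2q_b\|\le5L\le1/h$, so the values $q_b(x_t)$ are nondecreasing.

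In an eigenbasis of $Q$, each $A_t$ is diagonal with nonnegative entries. Hence each coordinate of $x_t$ is a nonnegative multiple of the corresponding coordinate of $b$. This gives $b^{\mathrm T}x_t\ge0$. For $t<T$ it also gives
$$|u^{\mathrm T}x_{t+1}|\ge\Big(1+h\big(\lambda_{\max}(Q)-\tfrac\rho2r\big)\Big)|u^{\mathrm T}x_t|.$$
Since $x_1=hb$, inequality (7) follows.

For (6), choose $1\le t\le T$ with $r_t=r$. Write $y=x_t$, $x=x_{t-1}$, $A=A_{t-1}$ and $s=\|x\|\le r$. Since $Ax=y-hb$,
$$0\le(y-x)^{\mathrm T}A(y-x)=y^{\mathrm T}Ay-(2y-x)^{\mathrm T}(y-hb).$$
Rearranging,
$$2hb^{\mathrm T}y+y^{\mathrm T}Ay-r^2\ge r^2-x^{\mathrm T}y+hb^{\mathrm T}x\ge r(r-s).$$
Now substitute $hQ=A-I+\frac{h\rho s}2I$ into $q_b(y)$ and use $h\rho r\le1/5$:
$$2h\Big(q_b(y)-\frac\rho{12}r^3\Big)=2hb^{\mathrm T}y+y^{\mathrm T}Ay-r^2-\frac{h\rho}2r^2(r-s)\ge r(r-s)\Big(1-\frac{h\rho r}2\Big)\ge0.$$
Thus $q_b(x_T)\ge q_b(y)\ge\rho r^3/12$. $\square$

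## Appendix D. Proof of Lemma 4

The gradient bound in (3) is immediate from (5). If $\|\Delta\|\le k\ell$, then Taylor's theorem, Lemma 1 and (5) give
$$J(\widehat\theta+\Delta)-J(\widehat\theta)\ge q_g(\Delta)-\rho\ell^3\Big(\frac k{100}+\frac{k^2}{200}\Big).\tag{D.1}$$
An accepted step has $q_g(\Delta)\ge\rho\ell^3/2$, so it gains at least $\rho\ell^3/4$ whenever $k\le5$.

Suppose first that $\epsilon<L^2/\rho$. Then Algorithm 2 runs (1), and Lemma 3 applies. Take $k=r/\ell$. By (6),
$$q_g(\Delta)\ge q_b(\Delta)-\sigma r\ge\rho\ell^3\Big(\frac{k^3}{12}-\frac k{100}\Big).\tag{D.2}$$
Together with (D.1), this gives the gain $\rho\ell^3/4$ for $k>5$ too.

If the epoch returns, then (D.2) forces $k\le1.9$. Were $\lambda_{\max}(\nabla^2J(\widehat\theta))>\rho\ell$, we would have $\lambda_{\max}(Q)-\rho r/2\ge(0.99-0.95)\rho\ell$. Using (7), (2) and $1+z\ge2^z$ on $[0,1]$, we would get
$$r\ge\frac w{20L}\,2^{(T-1)\rho\ell/(500L)}\ge2\ell,$$
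a contradiction. So (3) holds.

Finally, suppose that $\epsilon\ge L^2/\rho$. Then $L\le\rho\ell$, so the curvature bound in (3) holds everywhere. With $k=\|\Delta\|/\ell$, an accepted step satisfies $0<q_g(\Delta)\le\rho\ell^3(k+k^2/2-k^3/6)$. This forces $k\le5$. $\square$

## Appendix E. Proof of Lemma 5

Let $E_1$ be the event that the epoch is accurate and $\|g\|>\epsilon$. Let $E_2$ be the event that it is accurate and accepts a cubic step. These events are disjoint, and the epoch is final exactly when neither occurs. Put $\nu=m$ on $E_1$ and $\nu=\iota$ otherwise. By Lemma 4,
$$J(\theta^+)\ge J(\theta_\nu)+\mu\mathbf 1_{E_2}.\tag{E.1}$$

Without changing the joint law, we may draw $\iota$ first, draw $(g,Q,\zeta)$ upon reaching $\theta_\iota$, and then finish the inner loop. Let $\mathcal F_t$ be the history just before the batch for $v_t$ is drawn. Then $\{t<\nu\}\in\mathcal F_t$.

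**The error up to time $\nu$.** Let $e_t=v_t-\nabla J(\theta_t)$. By Lemma 1, $\mathbb E\|e_0\|^2\le\kappa_f^2/B_N$. For $t\ge1$, the increment $e_t-e_{t-1}$ is centered given $\mathcal F_t$, so
$$\mathbb E\big[\|e_t\|^2\mid\mathcal F_t\big]\le\|e_{t-1}\|^2+\frac{2K\eta^2}{B_M}\|v_{t-1}\|^2.$$
In particular, all second moments are finite. Multiply by $\mathbf 1_{t<\nu}\le\mathbf 1_{t-1<\nu}$, take expectations, iterate, and sum over $t<m$. Since $2K\eta^2(m-1)/B_M\le\frac12$, we obtain
$$\mathbb E\sum_{t<\nu}\|e_t\|^2\le\frac{m\kappa_f^2}{B_N}+\frac12\,\mathbb E\sum_{t<\nu}\|v_t\|^2.\tag{E.2}$$

**The gain up to time $\nu$.** By $L$-smoothness and $\eta L=\frac12$,
$$J(\theta_{t+1})-J(\theta_t)\ge\eta\nabla J(\theta_t)^{\mathrm T}v_t-\frac\eta4\|v_t\|^2=\frac\eta2\Big(\|\nabla J(\theta_t)\|^2+\frac12\|v_t\|^2-\|e_t\|^2\Big).$$
Sum over $t<\nu$ and use (E.2). With $Z=\sum_{t<m}\|\nabla J(\theta_t)\|^2$, this gives
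$$\mathbb EJ(\theta_\nu)-J(\theta_0)\ge\frac\eta2\,\mathbb E[Z\mathbf 1_{E_1}]-\frac{\eta m\kappa_f^2}{2B_N}.\tag{E.3}$$
By (4), $B_N\ge2\kappa_f^2/(c\epsilon)^2$ and $\eta mc^2\epsilon^2\le\mu$. So the subtracted term is at most $\mu/4$.

On $E_1$ we have $\|\nabla J(\theta_\iota)\|^2>\epsilon^2/2$. If $Z\le m\epsilon^2/8$, at most a quarter of the indices have this property. Since $\iota$ is independent of the path $\theta_0,\dots,\theta_m$,
$$\frac\eta2\,\mathbb E[Z\mathbf 1_{E_1}]\ge\mu\,\mathbb P\big(E_1\cap\{Z>m\epsilon^2/8\}\big)\ge\mu\Big(\mathbb P(E_1)-\frac14\Big).$$
Combining this with (E.1) and (E.3) gives $\mathbb EJ(\theta^+)-J(\theta_0)\ge\mu\big(\mathbb P(E_1)+\mathbb P(E_2)-\frac12\big)$, as claimed. $\square$

## Appendix F. Proof of Theorem 1

Both choices of $c$ satisfy (4) when $c_0$ is small enough, because $D\le2\bar R$, $\epsilon\le\epsilon_0$ and $m\sqrt\epsilon\le L^2+\sqrt{\epsilon_0}$. For the second choice, $S_0\ge1$ follows from $\epsilon^3\le\rho D^2$.

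Remove the cap on the number of epochs, keeping all parameters fixed, and let $N\ge1$ be the index of the first final epoch. Apply Lemma 5 to epoch $s$ on the event $\{N\ge s\}$, and sum over $s\le k$. The gains telescope to at most $D$, so $D\ge\mu\big(\frac12\mathbb E\min(N,k)-1\big)$. Letting $k\to\infty$,
$$\mathbb EN\le2+2D/\mu.\tag{F.1}$$

By Lemma 2, the probability that one of the first $S$ epochs is inaccurate is at most $3S\delta'=\delta/2$. If none is inaccurate and $N\le S$, then epoch $N$ returns, and Lemma 4 gives (3). It remains to show that $\mathbb P(N>S)\le\delta/2$.

We use $\mu\ge\min\{L/32,\,1/(4\sqrt\rho)\}\,\epsilon^{3/2}$. Below, $C$ depends only on $G,M,F,H,\bar R$.

*The choice $c=c_0D/\log(2/\delta)$.* The derivation of (F.1) works from any starting point, with $2\bar R$ in place of $D$. Put $n=\lceil4+8\bar R/\mu\rceil\le C\epsilon^{-3/2}$. By Markov's inequality, each successive block of $n$ epochs contains a final epoch with conditional probability at least $\frac12$. Hence $\mathbb P(N>jn)\le2^{-j}$. For small $c_0$,
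$$S_0=\frac{\sqrt\rho\,\log(2/\delta)}{c_0\,\epsilon^{3/2}}\ge n\lceil\log_2(2/\delta)\rceil,$$
so $\mathbb P(N>S)\le\delta/2$.

*The choice $c=c_0\delta$.* Here $\epsilon^{3/2}\le\sqrt\rho D$, so (F.1) gives $\mathbb EN\le CD\epsilon^{-3/2}$. By Markov's inequality, $\mathbb P(N>S)\le Cc_0\delta/\sqrt\rho\le\delta/2$ for small $c_0$. $\square$

**Proof of Corollary 1.** There are at most $S=\widetilde{\mathcal O}(\epsilon^{-1.5})$ epochs. Each uses at most $2B_N+mB_M+B_H=\widetilde{\mathcal O}(\epsilon^{-2})$ trajectories and $(T+1)B_H=\widetilde{\mathcal O}(\epsilon^{-1.5})$ Hessian–vector products. $\square$
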